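\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cR}{\mathcal R}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\E}{\mathbb E}
\newcommand{\Leb}{\operatorname{Leb}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Exactly Optimal Finite-Memory Control of POMDPs:\\ A Threshold between Forgetting and Branching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Finite-state controllers can approach the optimal value of a discounted partially observable Markov decision process (POMDP), but they need not attain it. We ask when they do. Our answer uses one number $\Lambda$, determined by the dynamics, that weighs the branching of observations against the forgetting of the Bayes filter. If $\Lambda<1$, a finite window of the history is \emph{exactly} optimal for an open set of rewards of full measure. If $\Lambda\ge1$ and the filter forgets, then for almost every reward we construct $B$-bit controllers whose loss decays with an exponent inversely proportional to $\log\Lambda$. Both results allow arbitrary controlled transitions and any discount when rewards may vary periodically, with a period as long as the effective horizon. For time-invariant rewards they hold under a separation condition, which covers tracking and replacement problems and every POMDP with discount below $1/2$. For intermittently observed systems, we prove exact optimality without this condition. Converse results show that the threshold $1$ cannot be raised and that, near the threshold, the exponent is sharp up to an additive constant.
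\end{abstract}

\section{Introduction}
The belief of a POMDP usually takes infinitely many values, so no finite memory can store it. A controller, however, only has to produce the action that the belief calls for. Finite memory may therefore cost nothing at all, even though it loses information at every step.

Kutay, Eryilmaz, and Shroff~\cite{KES} measure this cost by $D_e(B)$, the least value lost by a $B$-bit controller, and ask how it shrinks with $B$. Their converse certifies a loss at a given budget. Their experiments point the other way: on five of eleven benchmarks, their design matches a full-belief planner to the reported precision with at most four bits. This paper studies the question between these two findings. Is $D_e(B)=0$ at a finite budget an accident of special models, or is it typical? We show that it is typical when the filter forgets faster than the observations branch, and that this boundary is sharp.

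\paragraph{Related Work.}
Sondik~\cite{Sondik} introduced finitely transient policies and showed that their values are piecewise linear. Such policies can be run as finite plan graphs~\cite{KLC}. Finite transience is a property of the unknown optimal policy, and optimal policies can require infinite memory~\cite{MHC}. Results based on filter stability~\cite{WS,KY,DKY} make assumptions on the model instead, but their loss bounds stay positive at every finite window length. To our knowledge, no earlier theorem derives exact finite-memory optimality for almost every reward from the forgetting of a controlled filter.

Without control, Rabin~\cite{Rabin} showed that a positive probabilistic automaton with an isolated cutpoint depends only on a bounded suffix of its input. The limit set of the filter goes back to Blackwell~\cite{Blackwell}. For binary chains it can be a Cantor set or an interval~\cite{HM}, and the region in which memoryless filtering is optimal is known~\cite{OW}.

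The closest mathematical analogue is the asymptotic periodicity of almost every piecewise contraction in suitable families~\cite{NPR,GP}. From this literature we borrow the idea of counting itineraries locally in the parameter. Our setting has two further difficulties. Observations make orbits branch, which creates the threshold. In addition, the partition into decision regions is not given, but solves a Bellman equation. We control it by a convexity argument in the spirit of the isolation lemma~\cite{MVV,BV}.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{Exact optimality below a threshold.} For separating dynamics with $\Lambda<1$, Theorem~\ref{thm:exact} shows that almost every reward has an optimal finite-window controller. Corollary~\ref{cor:periodic} removes separation for periodic rewards. Theorem~\ref{thm:erasure} removes it for intermittent observations.
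\item \textbf{A design above the threshold.} Theorem~\ref{thm:rate} shows that a window of length $k$ can be run with about $k\log_2\Lambda$ bits, in place of $k\log_2(|\cA||\cY|)$, and bounds the resulting loss.
\item \textbf{Converse results.} Theorem~\ref{thm:converse} gives a necessary and sufficient condition in the action-independent case. Proposition~\ref{prop:sharp} establishes the sharpness of the threshold and of the exponent.
\end{enumerate}

\textit{Notation.} Beliefs are row vectors in the simplex $\Delta(\cS)$. ``Almost every'' refers to Lebesgue measure, written $\Leb$. We set $H\triangleq1/(1-\gamma)$. For a function $\phi$ on words and a set of words $\cV$, we write $\phi(\cV)\triangleq\sum_{w\in\cV}\phi(w)$.

\section{Finite-Memory Control and the Branching Number}
We use the model of~\cite{KES}. A POMDP $e=(P,O,r,\xi,\gamma)$ has finite sets $\cS,\cA,\cY$, kernels $P(s'\mid s,a)$ and $O(y\mid s)$, an initial law $\xi$, a discount $\gamma\in(0,1)$, and a reward
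\[
r\in\cR\triangleq[0,1]^{\cS\times\cA}.
\]
We call $(P,O,\gamma)$ the \emph{dynamics}. The belief after observing $Y_t$ is $b_t$. The optimal value and action-value functions are $V_r(b)$ and $Q_r(b,a)$. A \emph{tie} is a belief with at least two optimal actions.

A $B$-bit finite-state controller has a memory $Z_t$ with at most $2^B$ values. It draws $A_t$ given $(Z_t,Y_t)$ and then $Z_{t+1}$ given $(Z_t,Y_t,A_t)$, by rules that may depend on $t$. The gap $D_e(B)$ is the optimal discounted value minus the supremum of the values of these controllers.

A \emph{letter} is a pair $(a,y)$. The history at time $t$ consists of $Y_0$ and the \emph{word} $(A_0,Y_1)\cdots(A_{t-1},Y_t)$. Let
\[
M_{(a,y)}(s,s')\triangleq P(s'\mid s,a)\,O(y\mid s'),
\]
and let $M_w$ be the product of these matrices along a word $w$. The word is \emph{feasible} if $M_w\ne0$. Its \emph{cell} $X_w$ is then the convex hull of the normalized nonzero rows of $M_w$. Whenever the history ends in $w$, the belief lies in $X_w$. Also $X_{uv}\subseteq X_v$, and the cell of the empty word is $\Delta(\cS)$.

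We measure cells in the Hilbert metric. For vectors with the same support,
\[
d_{\mathrm H}(b,b')\triangleq\log\max_{s,s'}\frac{b(s)\,b'(s')}{b'(s)\,b(s')},
\]
where the maximum is over that support. Otherwise $d_{\mathrm H}=\infty$. Define
\[
\tau(w)\triangleq\tanh\bigl(\tfrac14\operatorname{diam}_{\mathrm H}X_w\bigr),
\qquad
p(w)\triangleq\max_s\sum_{s'}M_w(s,s'),
\]
with $\tau(w)=0$ for infeasible words. Thus $\tau(w)$ is the Birkhoff contraction coefficient of $M_w$, and $p(w)$ bounds the probability of seeing $w$. A \emph{weight} is a function $\phi$ from words to $[0,1]$ with $\phi(uv)\le\phi(u)\phi(v)$. Both $\tau$ and $p$ are weights (Appendix~\ref{app:prelim}), and so are their products.

\begin{definition}[Branching number]
A \emph{plan} specifies a first action and then an action after each sequence of subsequent observations. It generates $|\cY|^k$ words of length $k$. For a weight $\phi$, let $N_k(\phi)$ be the largest total weight of these words over all plans, and set
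\[
\Lambda(\phi)\triangleq\lim_kN_k(\phi)^{1/k}=\inf_kN_k(\phi)^{1/k}.
\]
The \emph{branching number}, the \emph{forgetting rate}, and the \emph{loss rate} are
\[
\Lambda\triangleq\Lambda(\tau),\qquad
\rho\triangleq\lim_k\max_{|w|=k}\tau(w)^{1/k},\qquad
\Gamma\triangleq\Lambda(p\tau^2).
\]
\end{definition}

The limits exist by submultiplicativity. They satisfy $\rho\le\Lambda\le|\cY|\rho$ and $\Gamma\le\rho^2$. The inequality $\Lambda<1$ is certified by any $k$ with $N_k(\tau)<1$. It holds when every transition matrix has Birkhoff coefficient below $1/|\cY|$, by taking $k=1$. For a fixed positive $P$, it also holds for every sensor close enough to the identity, by taking $k=2$.

\section{Exact Optimality of Finite Memory via Undecided Words}
A window of the history determines the optimal action unless its cell contains a tie. Our approach is to count the windows for which this happens, among those that an optimal controller could produce.

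\begin{definition}[Admissible and undecided words]
Fix $r$. A feasible word is \emph{admissible} if each of its actions is optimal at some belief in the cell of the prefix that precedes it. A feasible word is \emph{decided} if its cell contains no tie. Let $\cW_k(r)$ be the set of admissible words of length $k$, and let $\cU_k(r)$ consist of those that are not decided.
\end{definition}

Cells are connected and optimality regions are closed. Hence a single action is the unique optimal action throughout the cell of a decided word. To show that undecided words are rare, we need changes in the reward to break ties. For a plan $\pi$ started from $S_0\sim b$, define the occupancy vector
\[
\mu(b,\pi)(s,a)\triangleq\E\sum_{t\ge0}\gamma^t\mathbf 1\{S_t=s,\ A_t=a\}.
\]
The value of the plan is $\langle\mu(b,\pi),r\rangle$.

\begin{definition}[Separating dynamics]
The dynamics are \emph{separating} if there is $\eta\in(0,1]$ with the following property. For every $r\in\cR$ and every tie $b$ in the cell of a letter, two plans $\pi,\pi'$ that are optimal at $b$ satisfy $\|\mu(b,\pi)-\mu(b,\pi')\|_\infty\ge\eta$.
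\end{definition}

\begin{proposition}[Sufficient conditions for separation]\label{prop:sep}
Each of the following implies that the dynamics are separating.
\begin{enumerate}[label=(\roman*)]
\item $\gamma<1/2$.
\item The observation is a function of the state, and $p(\sigma)<(1-\gamma)/\gamma$ for every letter $\sigma$.
\item The state contains an observed counter that advances by one modulo $L$ at each step, and $\gamma^L<1/2$.
\item Every action either applies one common transition kernel or resets the state to one common law. This includes all action-independent models.
\end{enumerate}
\end{proposition}

\begin{proof}
See Appendix~\ref{app:prelim}.
\end{proof}

\begin{theorem}[Exact optimality below the threshold]\label{thm:exact}
Suppose that the dynamics are separating and $\Lambda<1$. There is a relatively open set $\mathcal G\subseteq\cR$ of full measure such that each $r\in\mathcal G$ has a window length $k$ with the following properties.
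\begin{enumerate}[label=(\roman*)]
\item Under optimal control from any initial law, the optimal action at every time $t\ge k$ is unique and is a fixed function of the last $k$ letters.
\item For every initial law, a deterministic, time-invariant finite-state controller is optimal, and
\[
D_e(B)=0\qquad\text{for all }B\ge1+k\log_2(|\cA||\cY|).
\]
\item The infinite-horizon value function $V_r$ is the maximum of finitely many linear functions.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

An \emph{$L$-periodic reward} pays $r_{t\bmod L}(S_t,A_t)$ at time $t$. Appending the phase to the state gives the following result, which needs no separation assumption.

\begin{corollary}[Arbitrary control and discount]\label{cor:periodic}
Take any dynamics with $\Lambda<1$ and any $L$ with $\gamma^L<1/2$, for example $L=\lceil H\rceil$. Then almost every $L$-periodic reward has an optimal finite-state controller.
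\end{corollary}

In particular, any given reward acquires an optimal finite-state controller, with probability one, after an arbitrarily small uniform perturbation of its $L$ copies.

\paragraph{Interpretation of Theorem~\ref{thm:exact}.}
The proof rests on three observations.
\begin{itemize}
\item \emph{Forgetting.} A word $w$ is undecided only for a set of rewards of measure $O(\tau(w))$.
\item \emph{Branching.} Summing over observation sequences gives about $\Lambda^k$ undecided words of length $k$. This count is an integer, so for $\Lambda<1$ it reaches zero.
\item \emph{Actions add no branching.} A direct union bound would also sum over $|\cA|^k$ action sequences. However, admissible actions branch only at undecided words, and these carry an exponentially small share of the weight. Feeding this fact back into the count removes the factor.
\end{itemize}
The belief itself may still take infinitely many values and depend on the entire history.

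\begin{remark}[Exact computation]
For rational data with $r\in\mathcal G$, the optimal controller can be computed. The statement $\cU_k(r)=\emptyset$ is certified by finitely many strict inequalities involving $V_r$ and $Q_r$ on rational polytopes. Value iteration therefore eventually verifies it, together with the window rule. The first $k$ actions then solve a finite-horizon problem with rational data.
\end{remark}

\paragraph{Intermittent observations.}
When the sensor either reveals the state or returns an erasure, varying the discount can replace separation. The reward is time-invariant, and the actions may have any positive transition matrices.

\begin{theorem}[Exact optimality under erasures]\label{thm:erasure}
Suppose that all entries of $P$ are positive, that one observation $\bot$ has $O(\bot\mid s)>0$ for every $s$, and that every other observation is emitted by a single state. Then, for almost every $(r,\gamma)\in\cR\times(0,1)$ and every initial law, a finite-window controller is optimal.
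\end{theorem}

\begin{proof}
See Appendix~\ref{app:erasure}.
\end{proof}

\section{A Context-Based Design above the Threshold}
For $\Lambda\ge1$, undecided words may exist at every length. They can still be far fewer than all words, and a controller only needs to track its progress through them. The design below uses variable-length contexts~\cite{Rissanen} with the update rule of Aho and Corasick~\cite{AC}.

\begin{definition}[Context controller of depth $k$]\label{def:context}
The controller has three components.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{Dictionary.} Let $\cD$ be the set of all prefixes of the words $\sigma u$, where $\sigma$ is a letter and $u$ is empty or belongs to $\cU_j(r)$ for some $1\le j\le k$.
\item \textbf{Memory.} Let $z_t$ be the longest suffix of the history word that lies in $\cD$. For $t\ge1$, the memory is $Z_t=(Y_0,z_{t-1},A_{t-1})$.
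\item \textbf{Action.} Let $w$ consist of the last $\min\{t,k\}$ letters. If $w$ is nonempty and decided, play the optimal action of its cell. Otherwise, play an optimal action at $b_t$ if $t<k$, and a fixed action that is optimal somewhere in $X_w$ if $t\ge k$.
\end{enumerate}
\end{definition}

Appendix~\ref{app:rate} verifies that this memory can be updated recursively and determines the action.

\begin{theorem}[Performance bound above the threshold]\label{thm:rate}
Suppose that the dynamics are separating, $\rho<1$, and $\Lambda\ge1$. For almost every $r$ and every initial law, the context controller has at most $(\Lambda+o(1))^k$ memory states and loses at most $(\gamma\Gamma+o(1))^k$. Consequently,
\begin{equation}\label{eq:rate}
\liminf_{B\to\infty}\frac{-\log_2D_e(B)}{B}\ \ge\ \theta\triangleq\frac{\log\bigl(1/(\gamma\Gamma)\bigr)}{\log\Lambda},
\end{equation}
where $\theta=\infty$ if $\Lambda=1$. Without separation, the same bounds hold for almost every $L$-periodic reward when $\gamma^L<1/2$.
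\end{theorem}

\begin{proof}
See Appendix~\ref{app:rate}.
\end{proof}

\paragraph{Interpretation of Theorem~\ref{thm:rate}.}
\begin{itemize}
\item \emph{Memory per step.} One more step of context costs $\log_2\Lambda\le\log_2|\cY|-\log_2(1/\rho)$ bits. The bits that the filter forgets are subtracted from the bits that the sensor supplies.
\item \emph{Loss per step.} The contraction coefficient is squared in $\Gamma$. A small cell is unlikely to contain a tie, and a mistake inside it is also cheap.
\end{itemize}

\section{Memory-Performance Lower Bounds}
We now show that finite memory can fail for a set of rewards of positive measure. It suffices to consider action-independent models, in which cells depend only on observations. Define the limit set of the filter by
\[
X_\infty\triangleq\bigcap_{k\ge1}\ \bigcup_{|w|=k}X_w .
\]

\begin{theorem}[Characterization for action-independent models]\label{thm:converse}
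Suppose that $P$ is action-independent, that $P$ and $O$ are positive, and that $\cA=\{0,1\}$. Put $v=r(\cdot,1)-r(\cdot,0)$. For almost every $r$ and every initial law,
\[
D_e(B)=0\ \text{ for some }B
\quad\Longleftrightarrow\quad
bv\ne0\ \text{ for all }b\in X_\infty .
\]
These conditions hold for almost every $r$ if $X_\infty$ has zero one-dimensional Hausdorff measure. They fail for a set of rewards of positive measure if $X_\infty$ contains a segment or has Hausdorff dimension greater than one.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

For example, let a hidden bit flip with probability $q\in(0,\frac12)$ and be observed with error probability $\varepsilon\in(0,\frac12)$. Then almost every two-action reward has an optimal finite-state controller if and only if
\begin{equation}\label{eq:binary}
q>\varepsilon(1-\varepsilon).
\end{equation}
The same curve is known to govern memoryless filtering under Hamming loss~\cite{OW}. Theorem~\ref{thm:converse} shows that it governs finite memory for typical rewards.

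\paragraph{A sharp example.}
Let the state be a pair of bits $(U_t,Y_t)$, of which $Y_t$ is observed. The bits $Y_1,Y_2,\ldots$ are independent and fair. With probability $\rho$, the hidden bit keeps its value. Otherwise it is redrawn so that it equals $Y_t$ with probability $3/4$. Initially $Y_0=0$, and $U_0=1$ with probability $1/4$. There are two actions, and they do not affect the state.

Cells of words of length $k\ge1$ are segments of length $\rho^k$, on which the probability of $U_t=1$ stays bounded away from $0$ and $1$. Hence the forgetting rate is $\rho$, and
\[
\Lambda=2\rho,\qquad\Gamma=\rho^2,\qquad
\theta=\frac{\log\bigl(1/(\gamma\rho^2)\bigr)}{\log(2\rho)}\quad\text{for }\rho>\tfrac12 .
\]
Theorem~\ref{thm:exact} applies for $\rho<1/2$, and Theorem~\ref{thm:rate} applies for $\rho\ge1/2$.

\begin{proposition}[Sharpness of the threshold and the exponent]\label{prop:sharp}
For almost every $\rho\in(0.5,0.6)$ and every $\gamma$, there is a set of rewards of positive measure on which $D_e(B)>0$ for all $B$ and
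\[
\theta\le\liminf_{B\to\infty}\frac{-\log_2D_e(B)}B
\le\limsup_{B\to\infty}\frac{-\log_2D_e(B)}B
\le\theta+6+3\log_2\frac1\gamma .
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:sharp}.
\end{proof}

Thus no constant larger than $1$ can serve as the threshold in Theorem~\ref{thm:exact}. Moreover, $\theta\to\infty$ as $\Lambda\downarrow1$, so the ratio of the two bounds tends to one.

\section{Conclusion}
We have identified a threshold for the memory--performance curve. For separating dynamics or periodic rewards, the curve typically reaches zero at a finite budget when $\Lambda<1$. Just above the threshold it can stay positive at every budget, with a decay exponent of order $1/\log\Lambda$.

Two questions remain open. First, we have not proved Theorem~\ref{thm:exact} for time-invariant rewards under arbitrary controlled dynamics with $\gamma\ge1/2$. The obstacle is a tie at which all optimal plans have the same occupancy vector, and Theorem~\ref{thm:erasure} overcomes it only for intermittent observations. Second, $\Lambda>1$ does not force infinite memory in every model, since cells may overlap heavily. We do not know whether it does so, on a set of rewards of positive measure, for almost all controlled dynamics.

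\appendix

\section{Preliminaries and Proof of Proposition~\ref{prop:sep}}\label{app:prelim}
This section collects the facts used in later proofs and then verifies the separation conditions.

\paragraph{Weights.}
The function $p$ is an operator norm, so it is a weight. For $\tau$ we use the following form of Birkhoff's theorem~\cite[Theorem 2.6]{CF}. Write $\mathcal T=\tanh(d_{\mathrm H}/4)$. If $M$ is a nonnegative matrix without zero rows, then $\mathcal T(bM,b'M)$ is at most $\mathcal T(b,b')$ times the $\mathcal T$-diameter of the image of the simplex under $M$.

To allow zero rows, take $b,b'\in X_u$ with nonzero images under $M_v$. Set to zero their coordinates at the zero rows of $M_v$. This preserves their images and does not increase their distance. Then replace those rows by copies of a nonzero row, which preserves $X_v$. The theorem now gives $\tau(uv)\le\tau(u)\tau(v)$.

\paragraph{Variation within a cell.}
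If $d_{\mathrm H}(b,b')=h$, then $b'\ge e^{-h}b$. The total variation distance is therefore at most $1-e^{-h}\le4\tanh(h/4)$. Plan values and occupancy coordinates are linear in the belief and lie in $[0,H]$. Hence they vary by at most $4H\tau(w)$ on $X_w$, and so do $V_r$ and $Q_r(\cdot,a)$. In particular, if $a$ is optimal somewhere in $X_w$, then
\begin{equation}\label{eq:cellgap}
V_r(b)-Q_r(b,a)\le8H\tau(w)\qquad\text{for all }b\in X_w .
\end{equation}

\paragraph{Admissible words.}
Since $X_{uv}\subseteq X_v$, every contiguous subword of an admissible word is admissible. For the same reason, every suffix of an undecided word is undecided. Cells are compact and $Q_r(b,a)$ is continuous in $(r,b)$. Therefore the sets $\{r:w\in\cW_k(r)\}$ and $\{r:w\in\cU_k(r)\}$ are closed.

\paragraph{Loss of a controller.}
By the standard performance-difference identity, the loss of any controller equals
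\begin{equation}\label{eq:pd}
\E\sum_{t\ge0}\gamma^t\bigl(V_r(b_t)-Q_r(b_t,A_t)\bigr).
\end{equation}
Fixing the random seeds of a $B$-bit controller gives a deterministic, time-varying $B$-bit controller. Lower bounds on $D_e(B)$ thus need only consider deterministic controllers.

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
Let $a\ne a'$ be optimal at a belief $b$ in the cell of a letter.

In cases (i)--(iii), there are a constant $\beta<1$ and a set $C$ containing the support of $b$ such that every plan satisfies $\E\sum_{t\ge1}\gamma^t\mathbf 1\{S_t\in C\}\le\beta$:
\begin{enumerate}[label=(\roman*)]
\item $C=\cS$ and $\beta=\gamma H$;
\item $C$ is the set of states emitting the current observation, and $\beta=\gamma H\max_\sigma p(\sigma)$;
\item $C$ is the set of states with the current counter value, and $\beta=\gamma^L/(1-\gamma^L)$.
\end{enumerate}
An optimal plan starting with $a$ gives $C\times\{a\}$ occupancy at least $1$. One starting with $a'$ gives it occupancy at most $\beta$. So $\eta=(1-\beta)/|\cS|$ works.

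In case (iv), suppose first that $a$ and $a'$ have the same kernel. Take an optimal plan starting with $a$ and change only its first action to $a'$. The new plan is optimal, and its occupancy at $(s,a)$ is smaller by $b(s)$. This is at least $1/|\cS|$ for some $s$.

Otherwise, say that $a$ resets and $a'$ does not. Fix an optimal continuation to be used after a reset. Let $\pi$ play $a$ and then this continuation. Let $\pi'$ play $a'$, act optimally up to and including its first reset at time $T\in[1,\infty]$, and then use the same continuation. If the expected discounted number of resets under $\pi$ is $m\ge1$, then under $\pi'$ it is $\E[\gamma^T]m\le\gamma m$. Hence $\eta=(1-\gamma)/(|\cS||\cA|)$ works in both situations.
\end{proof}

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
We first bound the measure of the rewards for which a given word is undecided. We then count undecided words and deduce the theorem.

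\begin{proposition}[Small cells rarely contain ties]\label{prop:isolation}
For separating dynamics, every nonempty feasible word $w$ satisfies
\[
\Leb\{r\in\cR:X_w\text{ contains a tie}\}\le C_0\,\tau(w),
\qquad C_0\triangleq256\,|\cS||\cA|H^2/\eta^2 .
\]
\end{proposition}

\begin{proof}
If $16H\tau(w)>\eta$, the right-hand side exceeds $1$. Assume otherwise. Fix $b^\circ\in X_w$ and $\delta>8H\tau(w)$.

Suppose that $X_w$ contains a tie for $r$. The cell lies in the cell of its last letter, so separation supplies two plans that are optimal at the tie. By Appendix~\ref{app:prelim}, both are $\delta$-optimal at $b^\circ$. Their occupancy vectors $\mu,\mu'$ at $b^\circ$ satisfy $\mu_i-\mu_i'\ge\eta/2$ for some coordinate $i$, after exchanging the plans if necessary.

Fix all coordinates of $r$ except $r_i=x$, and put $F(x)=\max_\pi\langle\mu(b^\circ,\pi),r\rangle$ for $x\in\mathbb R$. This function is convex, with slopes in $[0,H]$. Let $h=8\delta/\eta$. Using the first plan at $x+h$ and the second at $x-h$ gives
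\begin{equation}\label{eq:second}
F(x+h)+F(x-h)-2F(x)\ge h\eta/2-2\delta=2\delta .
\end{equation}
The left-hand side is nonnegative for every $x$. Its integral over $\mathbb R$ equals $h^2\bigl(F'(\infty)-F'(-\infty)\bigr)\le h^2H$. Thus \eqref{eq:second} holds on a set of $x$ of measure at most $h^2H/(2\delta)=32H\delta/\eta^2$. Integrate over the other coordinates, sum over $i$, and let $\delta\downarrow8H\tau(w)$.
\end{proof}

\begin{proposition}[Growth of undecided words]\label{prop:growth}
Suppose that the dynamics are separating and $\rho<1$. For each weight $\phi$ and almost every $r$,
\[
\limsup_{k\to\infty}\phi\bigl(\cU_k(r)\bigr)^{1/k}\le\Lambda(\phi\tau).
\]
\end{proposition}

\begin{proof}
For a weight $\psi$, define
\[
u_\psi(r)\triangleq\limsup_k\psi\bigl(\cU_k(r)\bigr)^{1/k},
\qquad
\lambda_\psi(r)\triangleq\lim_k\psi\bigl(\cW_k(r)\bigr)^{1/k}.
\]
Subwords of admissible words are admissible, so $\psi(\cW_k(r))$ is submultiplicative in $k$. The second limit therefore exists, is finite, and equals the infimum over $k$.

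\emph{Step 1: $u_\psi\le\lambda_{\psi\tau}$ almost everywhere.}
Fix $m$ and a set $\cV$ of words of length $m$. Consider the Borel set $E=\{r:\cW_m(r)=\cV\}$. Let $\cV_k$ consist of the words of length $k$ that begin with $\lfloor k/m\rfloor$ blocks from $\cV$. On $E$ we have $\cU_k(r)\subseteq\cV_k$, and $\cV_k$ does not depend on $r$. Proposition~\ref{prop:isolation} gives
\[
\int_E\psi\bigl(\cU_k(r)\bigr)\,dr
\le C_0\,(\psi\tau)(\cV_k)
\le C_0\,(|\cA||\cY|)^m\,\bigl((\psi\tau)(\cV)\bigr)^{\lfloor k/m\rfloor}.
\]
For each rational $z>((\psi\tau)(\cV))^{1/m}$, the series $\sum_kz^{-k}\psi(\cU_k(r))$ is integrable on $E$. It is therefore finite almost everywhere on $E$. There are countably many choices of $(m,\cV,z)$. Hence almost every $r$ satisfies
\[
u_\psi(r)\le\bigl((\psi\tau)(\cW_m(r))\bigr)^{1/m}\qquad\text{for all }m .
\]
Taking the infimum over $m$ proves the claim.

\emph{Step 2: $\lambda_\psi\le\max\{\Lambda(\psi),u_\psi\}$ everywhere.}
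Write $w\in\cW_k(r)$ as $uv$, where $u$ is its longest undecided proper prefix. Take $u$ empty if there is none. Every longer proper prefix is decided, so admissibility forces the action that follows it. Once $u$ and the first action of $v$ are fixed, all possible words $v$ are therefore generated by a single plan. This gives
\[
\psi\bigl(\cW_k(r)\bigr)\le|\cA|\Bigl(N_k(\psi)+\sum_{j=1}^{k-1}\psi\bigl(\cU_j(r)\bigr)N_{k-j}(\psi)\Bigr).
\]
For any $z>\max\{\Lambda(\psi),u_\psi(r)\}$, the right-hand side is $O(kz^k)$.

\emph{Step 3: Combining the bounds.}
The definition of $\rho$ gives $\lambda_{\psi\tau}\le\rho\lambda_\psi$. By Steps 1 and 2, almost everywhere
\[
\lambda_\psi\le\max\{\Lambda(\psi),\ \rho\lambda_\psi\}.
\]
Since $\rho<1$ and $\lambda_\psi$ is finite, it follows that $\lambda_\psi\le\Lambda(\psi)$ almost everywhere. Apply this to $\psi=\phi\tau$, and apply Step 1 to $\psi=\phi$. We obtain $u_\phi\le\lambda_{\phi\tau}\le\Lambda(\phi\tau)$.
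\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\mathcal G$ be the set of rewards with $\cU_k(r)=\emptyset$ for some $k\ge1$. It is relatively open by Appendix~\ref{app:prelim}. Since $\rho\le\Lambda<1$, Proposition~\ref{prop:growth} with $\phi\equiv1$ gives $\limsup_k|\cU_k(r)|^{1/k}<1$ almost everywhere. The cardinality is an integer, so $\mathcal G$ has full measure.

Suppose that $\cU_k(r)=\emptyset$. Consider a history of positive probability with $t\ge k$ in which every action was optimal. Its last $k$ letters form an admissible word, because the true beliefs lie in the relevant cells. This word is decided, which proves (i).

For (ii), store the most recent $k$ pairs $(Y_j,A_j)$, or all of them while fewer are available. Together with the current observation, this memory determines an optimal action at every time. Apart from the trivial case $|\cA|=1$, it has at most $2(|\cA||\cY|)^k$ values.

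For (iii), extend the window rule arbitrarily to inadmissible words. Every belief has an optimal plan that follows this rule from time $k$ onward. There are finitely many such plans, and each has a linear value.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:periodic}]
Append the phase in $\mathbb Z_L$ to both the state and the observation. Rewards of the enlarged model are exactly the $L$-periodic rewards, and the model is separating by Proposition~\ref{prop:sep}(iii). A nonempty feasible word consists of an original word and a choice of its first phase. It has the same $\tau$ and $p$ as the original word. Thus $N_k(\tau)$ and $N_k(p\tau^2)$ are multiplied by $L$, while $\Lambda$, $\Gamma$, and $\rho$ are unchanged. Apply Theorem~\ref{thm:exact}.
\end{proof}

\section{Proof of Theorem~\ref{thm:erasure}}\label{app:erasure}
We reduce the problem to action strings. We then count pairs of strings, which avoids the need for separation.

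\paragraph{Reduction.}
Write $M_a=M_{(a,\bot)}$, and identify words containing only erasures with action strings. The matrices $M_a$ are positive, so these words satisfy $\tau(w)\le\rho_0^{|w|}$ for some $\rho_0<1$. Define
\begin{equation}\label{eq:tilde}
\tilde r_a(s)\triangleq r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\bigl(1-O(\bot\mid s')\bigr)V_r(\delta_{s'}),
\end{equation}
where $\delta_{s'}$ is a point mass. With $V_r$ extended homogeneously, the Bellman equation reads $Q_r(b,a)=b\tilde r_a+\gamma V_r(bM_a)$. Hence
\begin{equation}\label{eq:blind}
V_r(b)=\max_{a_0,a_1,\ldots}\ \sum_{i\ge0}\gamma^i\,bM_{a_0}\cdots M_{a_{i-1}}\tilde r_{a_i}.
\end{equation}
These formulas define values, optimal actions, and admissible strings for every $(\tilde r,\gamma)$. For fixed $\gamma$, substituting \eqref{eq:blind} into \eqref{eq:tilde} recovers $r$ as a Lipschitz function of $\tilde r$. This map sends null sets to null sets. By Fubini's theorem, it suffices to treat almost every $(\tilde r,\gamma)$ in each box $[0,R]^{\cS\times\cA}\times(0,\gamma_0]$ with $\gamma_0<1$. Constants below may depend on the box, and $\cW_t$ now contains only action strings.

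\paragraph{A small-value estimate.}
Let $g$ be a polynomial with $g(0)=1$ and all coefficients in $[-1,1]$. There are constants $C,N$, depending only on $\gamma_0$, such that
\begin{equation}\label{eq:small}
\Leb\{\gamma\in[0,\gamma_0]:|g(\gamma)|\le\epsilon\}\le C\epsilon^{1/N}.
\end{equation}
To see this, put $\gamma_1=(1+\gamma_0)/2$. Since $|g(z)|\le1/(1-|z|)$, Jensen's formula bounds the number of zeros $z_i$ in $|z|<\gamma_1$ by some $N\ge1$. Divide $g$ by the Blaschke product of these zeros for that disc. The quotient has no zeros there, has modulus at most $1/(1-\gamma_1)$, and has modulus at least $1$ at the origin. Harnack's inequality bounds its modulus below on $|z|\le\gamma_0$. Thus $|g(\gamma)|\ge c\prod_i|\gamma-z_i|$ with $c>0$ depending only on $\gamma_0$, and \eqref{eq:small} follows.

\paragraph{Forks.}
A \emph{fork} is an ordered pair $(uv,uv')$ of admissible strings of length $3t$ whose longest common prefix $u$ satisfies $t\le|u|<2t$. Let $F_t$ be the number of forks.

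Fix two strings of this shape and a belief $b\in X_u$. Let $J(v)$ be the sum in \eqref{eq:blind} along the finite string $v$. Suppose that $uv$ is admissible. The beliefs obtained from $b$ along $v$ lie in the cells of the corresponding prefixes of $uv$. By the argument for \eqref{eq:cellgap}, each action of $v$ then loses $O(\rho_0^t)$. The omitted tail is $O(\gamma_0^t)$. So if the pair is a fork, both $J(v)$ and $J(v')$ are close to the optimal value at $b$, and
\begin{equation}\label{eq:fork}
|J(v)-J(v')|=O(\zeta^t),\qquad\zeta\triangleq\max\{\rho_0,\gamma_0\}.
\end{equation}
Let $a$ be the first action of $v$. Adding $x$ to all entries of $\tilde r_a$ changes $J(v)-J(v')$ by $xg(\gamma)$. Here $g$ has coefficients in $[-1,1]$, and $g(0)=1$ because $v'$ starts with a different action. Apply \eqref{eq:small} with $\epsilon=\zeta^{t/2}$. For each remaining $\gamma$, condition \eqref{eq:fork} confines $\tilde r$ to a slab of width $O(\zeta^{t/2})$. Hence, for some $\zeta_1<1$, each fixed pair is a fork only on a parameter set of measure $O(\zeta_1^t)$.

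\paragraph{Counting.}
Put $\lambda=\lim_t|\cW_t|^{1/t}\ge1$. A fork is specified by five admissible strings of length $t$, since its two members share the first one. On the parameter set $\{\cW_m=\cV\}$, all forks therefore belong to a fixed list of $O(|\cV|^{5t/m})$ pairs. The integral of $F_t$ over this set is $O(\zeta_1^t|\cV|^{5t/m})$. As in Step 1 of Proposition~\ref{prop:growth}, almost everywhere
\begin{equation}\label{eq:forkcount}
\limsup_tF_t^{1/t}\le\zeta_1\lambda^5 .
\end{equation}
On the other hand, the Cauchy--Schwarz inequality shows that at least $|\cW_{3t}|^2/|\cW_t|$ ordered pairs in $\cW_{3t}$ share their first $t$ letters. At most $|\cW_{2t}||\cW_t|^2$ pairs share their first $2t$ letters. If $\lambda>1$, then
\[
F_t\ge\lambda^{5t+o(t)}-\lambda^{4t+o(t)},
\]
which contradicts \eqref{eq:forkcount}. Thus $\lambda=1$, and \eqref{eq:forkcount} gives $F_t=0$ for large $t$.

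An undecided admissible string of length $t$ would produce a fork, by continuing optimally from its tie with two different first actions. So no such string exists for large $t$. Along an optimal history, the last $t$ letters either contain a revealing observation and determine the belief, or form a decided string. In both cases they determine an optimal action. \qed

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}
We check that Definition~\ref{def:context} describes a finite-state controller, and then bound its size and loss.

\paragraph{Implementation.}
Each action is optimal somewhere in the cell of the last $\min\{t,k\}$ letters. It is therefore optimal somewhere in the cell of every shorter suffix. Thus every subword of the history of length at most $k$ is admissible.

The dictionary is closed under prefixes. Hence $z_t$ is the longest suffix of $z_{t-1}(A_{t-1},Y_t)$ in $\cD$, and it can be computed from $(Z_t,Y_t)$.

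Let $w$ be the current window. If it is nonempty and decided, its shortest nonempty decided suffix has the form $\sigma u$, with $u$ empty or undecided. This suffix lies in $\cD$, so it is a suffix of $z_t$. It prescribes the same action as $w$. In the other case, $w$ has no nonempty decided suffix, and $w$ itself lies in $\cD$ and is a suffix of $z_t$. For $t<k$, the pair $(Y_0,w)$ then determines $b_t$. Therefore $(t,Y_0,z_t)$ determines both the case and the action.

\paragraph{Size.}
The number of memory states is at most
\[
(k+2)(|\cA||\cY|)^2\Bigl(1+\sum_{j=1}^k|\cU_j(r)|\Bigr).
\]
Since $\Lambda\ge1$, Proposition~\ref{prop:growth} with $\phi\equiv1$ bounds this by $(\Lambda+o(1))^k$ for almost every $r$.

\paragraph{Loss.}
The action is optimal unless $t\ge k$ and the window $w$ lies in $\cU_k(r)$. At a given time, the window equals $w$ with probability at most $p(w)$. By \eqref{eq:cellgap} and \eqref{eq:pd}, the loss is at most
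\[
8H^2\gamma^k\,(p\tau)\bigl(\cU_k(r)\bigr).
\]
Proposition~\ref{prop:growth} with $\phi=p\tau$ bounds this by $(\gamma\Gamma+o(1))^k$.

For any $z>\Lambda$, the depth $k=\lfloor B/\log_2z\rfloor$ fits in $B$ bits once $B$ is large. Letting $z\downarrow\Lambda$ gives \eqref{eq:rate}. The periodic case follows from the enlargement used for Corollary~\ref{cor:periodic}. \qed

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
Words in this section are observation strings, and $f_w(b)$ denotes the normalization of $bM_w$. Since actions do not affect the state, $Q_r(b,1)-Q_r(b,0)=bv$.

\paragraph{Sufficiency.}
The compact sets $\bigcup_{|w|=k}X_w$ decrease to $X_\infty$. If the hyperplane $bv=0$ misses $X_\infty$, it misses one of these sets. A finite window is then optimal.

\paragraph{Necessity.}
Fix an observation $y$, and let $x^*$ be the normalized left Perron vector of $M_y$. Let $X^*=\{f_w(x^*):w\text{ nonempty}\}$. Cells shrink uniformly by positivity, so the closure of $X^*$ contains $X_\infty$. Discard the null set of vectors $v$ that vanish at a point of the countable set $X^*$. For $x\in X^*$, define
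\[
\mathcal L(x)\triangleq\{w\text{ nonempty}:xM_wv>0\}.
\]

Suppose that $D_e(B)=0$, and let $K=\lfloor2^B\rfloor$. We claim that $\mathcal L$ takes at most $K$ values on $X^*$. Otherwise, choose $K+1$ points $x_i=f_{u_i}(x^*)$ with distinct values. For each pair, choose a nonempty word $w_{ij}$ for which $x_iM_{w_{ij}}v$ and $x_jM_{w_{ij}}v$ have opposite signs.

Precede each $u_i$ by a long run of $y$, so as to obtain histories $h_i$ of a common length. Their beliefs tend to the points $x_i$, so the finitely many strict signs persist. A deterministic $B$-bit controller has the same memory after two of these histories, say $h_i$ and $h_j$. It then chooses a wrong action after $h_iw_{ij}$ or after $h_jw_{ij}$. These finitely many histories have positive probabilities and positive action gaps. By \eqref{eq:pd}, $D_e(B)>0$, which proves the claim.

By the Myhill--Nerode theorem, $\mathcal L(x^*)$ is a regular language. For a fixed language $\mathcal L_0$, consider the vectors $v$ with $x^*M_wv>0$ for $w\in\mathcal L_0$ and $x^*M_wv<0$ for all other nonempty $w$. They form a convex set, whose boundary is null. There are countably many regular languages, so we may discard all these boundaries. Then $v$ is interior to its convex set, and $v\pm\epsilon\mathbf 1$ belong to that set for some $\epsilon>0$. Hence $|xv|\ge\epsilon$ on $X^*$, and therefore on $X_\infty$.

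\paragraph{Dimension.}
Write $v=v_0-c\mathbf 1$ with $v_0\perp\mathbf 1$. The hyperplane meets $X_\infty$ exactly when $c$ lies in the projection $\{bv_0:b\in X_\infty\}$. If $X_\infty$ has zero one-dimensional Hausdorff measure, every projection is null.

The Marstrand--Mattila theorem states that a Borel set of Hausdorff dimension greater than one projects to a set of positive length in almost every direction~\cite[Chapter 9]{Mattila}. The same conclusion holds for a set containing a segment. In these cases, the vectors $v$ whose hyperplane meets $X_\infty$ form a cone of positive measure. Its preimage in $\cR$ also has positive measure. \qed

\paragraph{The binary example.}
In log-odds coordinates, the filter maps are $\ell\mapsto F(\ell)\pm h$, where
\[
h=\log\frac{1-\varepsilon}{\varepsilon},\qquad
F(\ell)=\log\frac{(1-q)e^\ell+q}{qe^\ell+1-q}.
\]
The function $F$ is an odd, increasing contraction. Let $\ell^*=F(\ell^*)+h$. The two images of $[-\ell^*,\ell^*]$ cover this interval exactly when $\ell^*\ge2h$. This is equivalent to $F(2h)\ge h$, which simplifies to $q\le\varepsilon(1-\varepsilon)$. In that case $X_\infty$ is a segment. Otherwise the images are disjoint. By bounded distortion, each level of the construction then removes a fixed fraction of the remaining length, so $X_\infty$ is null. This proves \eqref{eq:binary}.

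\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
The first inequality is Theorem~\ref{thm:rate}. For the last one, we find many well-separated beliefs that a controller must distinguish.

\paragraph{[Model.]}
Write the posterior probability of $U_t=1$ as $\frac14+\frac12x_t$. Then
\[
x_0=0,\qquad x_t=\rho x_{t-1}+(1-\rho)Y_t .
\]
An observation string $w$ of length $j$ acts by $g_w(x)=\rho^jx+g_w(0)$.

When $Y_{t+1}=0$, the advantage of action $1$ at time $t+1$ is an affine function of $x_t$. Its two coefficients depend linearly and surjectively on $r$, and they vanish at the center of $\cR$. For almost every $r$, we can write this function as $\alpha(x_t-c)$ with $\alpha\ne0$. Any set of values of $c$ of positive measure corresponds to a set of rewards of positive measure. Define the \emph{breakpoints} $c_w\triangleq g_w^{-1}(c)$.

Let $\nu$ be the law of $(1-\rho)\sum_{i\ge0}\rho^iY_{i+1}$, which is supported on $[0,1]$. We use two published results.
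\begin{enumerate}[label=(\alph*)]
\item For almost every $\rho\in(\frac12,1)$, the measure $\nu$ is absolutely continuous~\cite{Solomyak}.
\item There is a constant $C$ such that $\Leb\{\rho\in[0.5,0.6]:|g(\rho)|\le\epsilon\}\le C\epsilon$ for every $\epsilon>0$ and every power series $g$ with constant term $1$ and coefficients in $\{-1,0,1\}$~\cite{PS}.
\end{enumerate}

\paragraph{There are many breakpoints.}
Fix $\rho$ as in (a), and let $\epsilon_j=j^{-3}$. Self-similarity gives
\begin{equation}\label{eq:selfsim}
\nu\bigl([c-\epsilon_j\rho^j,\ c+\epsilon_j\rho^j]\bigr)
=2^{-j}\sum_{|w|=j}\nu\bigl([c_w-\epsilon_j,\ c_w+\epsilon_j]\bigr).
\end{equation}
Restrict $c$ to the Lebesgue points at which $\nu$ has positive density. They form a set of positive measure. At such a point, the left-hand side is at least $\beta\epsilon_j\rho^j$ for some $\beta>0$ and all large $j$.

If the series defining $\nu$ is at most $x$, then its $i$th digit vanishes whenever $(1-\rho)2^{-i}>x$. Hence $\nu([0,x])\le x/(1-\rho)$, and the same bound holds near $1$ by symmetry. A breakpoint within $\epsilon_j$ of $\{0,1\}$ thus contributes $O(2^{-j}\epsilon_j)$ to \eqref{eq:selfsim}.

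The number of these breakpoints, integrated over $c$, is at most $4\epsilon_j(2\rho)^j$. By Markov's inequality and the Borel--Cantelli lemma, for almost every $c$ this number is eventually at most $j^2\epsilon_j(2\rho)^j$. Their total contribution is then $O(j^2\epsilon_j^2\rho^j)=o(\epsilon_j\rho^j)$.

Every other nonzero term comes from a breakpoint in $[\epsilon_j,1-\epsilon_j]$ and is at most $2^{-j}$. For large $j$, at least $j^{-4}(2\rho)^j$ words of length $j$ therefore have $c_w\in[\epsilon_j,1-\epsilon_j]$.

\paragraph{The breakpoints are separated.}
Put $\delta_j=j^{-4}(2\rho)^{-2j}$. We bound the measure of the pairs $(\rho,c)$ for which two distinct words of length $j$ satisfy $c_w\in[0,1]$ and $|c_w-c_{w'}|<\delta_j$.

Divide $[0.5,0.6]$ into $j$ equal intervals. On each interval, powers of $\rho$ with exponent $O(j)$ vary by a bounded factor. Write
\[
g_w(0)-g_{w'}(0)=\pm(1-\rho)\rho^ig(\rho),
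\]
with $g$ as in (b) and $0\le i<j$. At most $2^{2j-i}$ pairs have a given $i$. For each pair, (b) confines $\rho$ to a subset of the interval of measure $O(\delta_j\rho^{j-i})$. The condition $c_w\in[0,1]$ confines $c$ to an interval of length $\rho^j$. Each interval and each $i$ thus contribute
\[
O\bigl(\delta_j(2\rho)^{2j-i}\bigr)=O(j^{-4}).
\]
The total is $O(j^{-2})$, which is summable. So for almost every $(\rho,c)$ and all large $j$, the breakpoints in $[0,1]$ of distinct words of length $j$ are at least $\delta_j$ apart.

\paragraph{The loss bound.}
For a large integer $B$, put $K=2^B$ and take the least $j$ with $j^{-4}(2\rho)^j\ge K$. Select $K$ breakpoints in $[\epsilon_j,1-\epsilon_j]$. They divide $[0,1]$ into $K+1$ intervals of length at least $\delta_j$.

Take the least $m$ with $\rho^m\le\delta_j/4$. Since $\rho\ge1/2$, the intervals $g_u([0,1])$ with $|u|=m$ cover $[0,1]$. We can therefore choose $K+1$ histories of length $m$ whose values $x_m$ lie within $\delta_j/4$ of the $K+1$ midpoints. Each of these values is at least $\delta_j/4$ from every selected breakpoint.

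A deterministic $B$-bit controller has the same memory $Z_{m+1}$ after two of these histories. Some selected breakpoint $c_w$ lies between their values. Continue both histories with $w$ and then with the observation $0$. The controller takes the same action in both cases, but the advantages $\alpha\rho^j(x_m-c_w)$ have opposite signs. By \eqref{eq:pd},
\[
D_e(B)\ge(\gamma/2)^{m+j+1}\,|\alpha|\,\rho^j\delta_j/4>0 .
\]
As $B\to\infty$,
\[
j=\frac{(1+o(1))B}{\log_2(2\rho)},\qquad
\log_2\frac1{\delta_j}=(2+o(1))B,\qquad
m=\frac{(2+o(1))B}{\log_2(1/\rho)}\le3B .
\]
Consequently,
\[
\limsup_{B\to\infty}\frac{-\log_2D_e(B)}B
\le\frac{\log\bigl(2/(\gamma\rho)\bigr)}{\log(2\rho)}+2+3\log_2\frac2\gamma
=\theta+6+3\log_2\frac1\gamma .
\]
This proves Proposition~\ref{prop:sharp}. \qed

\end{document}
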